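# Per-Node Power Balance under Capacity Limits: The Optimal Worst-Case Recovery Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decentralized controller of Wang, Liu, Low, Zhao and Mei makes every control area absorb its own load change, and restores frequencies and tie-line flows within capacity limits. We ask how long such a recovery must take. We use their linearized model, with a load step from rest and commands confined to the capacity ranges. We take the worst case over all networks whose area parameters lie in a fixed compact range. Their controller needs time $\Theta(\varepsilon^{-2})$ to reach relative error $\varepsilon$ in the energy norm. Suppose each device has enough headroom to repay, within time $\tau$, the energy it fails to deliver while ramping up. We prove that the optimal time is then
$$(1+o(1))\,\frac{\tau_*}{2\pi^2}\log^2\frac1\varepsilon \quad(\varepsilon\to0),\qquad \tau\le\tau_*\le\tau+\frac{\bar T}{2},$$
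where $\bar T$ bounds the actuator time constants. A feedforward law attains this time from local data alone. No centralized controller does better in the worst case, which includes areas without reserves. The constant $\tau_*$ is determined by an extremal problem for entire functions and does not depend on inertia or damping.

## I. Introduction

Per-node power balance asks each area of an interconnection to cover its own disturbance. Wang et al. [1] achieve this with a saturated primal-dual controller that needs no communication. They prove convergence on every connected network, but give no rate.

Although the target is local, the transient is not. While its actuators ramp up, an area draws energy from the grid. This leaves an angle disturbance that spreads slowly through a large network, even after every area is balanced. The area can counter it by producing more than its load, but only within its capacity limits. We determine how quickly this can restore the whole network.

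Earlier convergence results fall into two groups. The first proves asymptotic stability of primal-dual designs [1]–[3]. The second gives rates for a given network. It includes exponential convergence when capacity and line limits are dropped [4], exponential stability of sufficiently slow automatic generation control [5], and rate bounds for power-limiting droop control [6]. Bode-type limits on recovery are derived in [7]. We know of no earlier network-independent rate for the controller of [1], and no optimal recovery time under its constraints.

Our method also has precedents. Repaying inadvertent interchange is an old operating practice associated with Cohn; see [8]. Vanishing moments accelerate diffusive decay [9]. The heat equation on a half-line is not null controllable [10], and its control by bounded inputs leads to a Markov moment problem [11], [12]. Root-exponential errors are familiar from optimal quadrature [13]. What we add is the exact exponent under one pair of amplitude limits, uniformly over heterogeneous networks.

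Under the assumptions of Section II, the results are as follows.

1. *Existing controller:* its worst-case error is of exact order $t^{-1/2}$. The upper bound allows saturation and loads with no margin.
2. *Optimal time:* with headroom, the optimal worst-case recovery time is asymptotic to a constant times $\log^2(1/\varepsilon)$, and we identify the constant.
3. *Communication:* a completely decentralized law attains the centralized worst-case optimum to leading order.

Section II gives the model and Section III the results. Section IV evaluates the constant for the data of [1], and Section V concludes. The proofs are in the appendices.

## II. Network Model

The areas $j\in N$ form a connected graph with incidence matrix $C$, line weights $B_{ij}>0$ and Laplacian $L=CBC^T$. Each area has two devices, a generator and a controllable load. We write $k\in j$ when device $k$ belongs to area $j$.

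In the notation of [1], the injection $x_k$ is $P^g_j$ or $-P^l_j$. Its command $v_k$ is $u^g_j-\omega_j/R_j$ or $-u^l_j$, and its cost weight $\alpha_k$ is $\alpha_j$ or $\beta_j$. The model of [1] becomes
$$\dot\theta=\omega,\qquad M\dot\omega=q-D\omega-L\theta,\qquad T_k\dot x_k=v_k-x_k, \tag{1}$$
where $q_j:=\sum_{k\in j}x_k-p_j$ is the imbalance of area $j$. The constant load change $p\ne0$ occurs at $t=0$, when all states are zero.

Device $k$ has a compact capacity interval $X_k$. Commands are *admissible* if they are measurable and $v_k(t)\in X_k$ for all $t$. This is the mechanism by which [1] keeps $x_k(t)$ in $X_k$.

Fix $\kappa\ge1$, $\bar T\in[1/\kappa,\kappa]$, $a>0$ and $b\ge1/\bar T$.

**A1:** The numbers $M_j,D_j,T_k,\alpha_k$ and the gains in (3) below lie in $[1/\kappa,\kappa]$. Also $T_k\le\bar T$ and $0\in X_k$.

**A2:** Every area can balance itself: $p_j\in\sum_{k\in j}X_k$.

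Let $x^*$ minimize $\sum_k\alpha_kx_k^2$ subject to $q=0$ and $x_k\in X_k$. This is the optimal dispatch of [1].

**A3:** Both $x_k^*(1+aT_k)$ and $x_k^*(1-bT_k)$ belong to $X_k$.

A device commanded to $x_k^*$ falls short by a total energy $T_kx_k^*$. The first condition in A3 says that its headroom can supply this energy within time $\tau=1/a$. The second is automatic when $b=1/\bar T$.

An *instance* is a choice of all these data satisfying A1–A3. The graph, its size and the line weights are unrestricted. The letter $K$ denotes positive constants that depend only on $\kappa,\bar T,a,b$, unless stated otherwise.

## III. Recovery Time

### A. Control goals

With tie-line flows $P_{ij}=B_{ij}(\theta_i-\theta_j)$, define the error $\mathcal E(t)\ge0$ by
$$\mathcal E^2:=\sum_jM_j\omega_j^2+\sum_{(i,j)}\frac{P_{ij}^2}{B_{ij}}+\|x-x^*\|^2 . \tag{2}$$

**Definition 1.** The *recovery time* at tolerance $\varepsilon$ is the least $t$ such that $\mathcal E(s)\le\varepsilon\|p\|$ for all $s\ge t$.

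Let $t_{\rm cen}(\varepsilon)$ be the supremum over instances of the infimum of the recovery time over all admissible commands. Here the commands may use complete knowledge of the instance.

### B. The primal-dual controller

For $k\in j$, the controller of [1] is
$$\dot\lambda_j=\gamma^\lambda_jq_j,\qquad v_k=\operatorname{Proj}_{X_k}\!\big(x_k-\gamma_k(\alpha_kx_k+\omega_j+\lambda_j)\big). \tag{3}$$

**Theorem 1.** Consider (1), (3) with $\lambda(0)=0$.

1. Under A1 and A2, $\mathcal E(t)\le K\|p\|/\sqrt{1+t}$ for all $t\ge0$, with $K$ depending only on $\kappa$.
2. Give all areas the same parameters and gains, chosen arbitrarily within A1. For every $t\ge K$, some instance on a path with unit line weights has $\mathcal E(t)\ge\|p\|/(K\sqrt t)$.

Hence the worst-case recovery time of (3) is $\Theta(\varepsilon^{-2})$.

Part 1 needs neither A3 nor the tuning $\gamma_k=1/T_k$ used in the stability proof of [1]. The proof is in Appendix B.

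### C. Decentralized payback controller

Choose a measurable profile $\psi:[0,\infty)\to[-b,a]$ with bounded support, and set
$$v_k(t)=x_k^*\,\big(1+T_k\psi(t)\big). \tag{4}$$
These commands are admissible by A3. Let $t_{\rm dec}(\varepsilon)$ be the infimum over $\psi$ of the supremum over instances of the recovery time under (4). One profile must serve all instances, so $t_{\rm cen}\le t_{\rm dec}$.

**Remark 1 (Implementation).** Area $j$ computes $x_k^*$ from its own costs, limits and load change. The load change can be measured, or reconstructed locally as in [1, Remark 2]. An area with $p_j=0$ does nothing. The law is feedforward and requires the value of $T_k$.

### D. Design rationale

Under (4), a network mode with real decay rate $\nu$ is left with an amplitude proportional to
$$m_t(\nu):=e^{-\nu t}-\int_0^t\psi(s)e^{-\nu(t-s)}\,ds,$$
apart from fast transients. Repaying the missing energy means $\int\psi=1$, which cancels only $\nu=0$. An unknown network can have any small decay rate. We therefore put $r:=1/(4\kappa^2)$ and choose $\psi$ to solve the convex problem
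$$\Delta(t):=\min_{\psi:[0,t]\to[-b,a]}\ \max_{0\le\nu\le r}|m_t(\nu)|. \tag{5}$$
No network data appear in (5).

To describe its value, let $\mathcal F_\sigma$ be the set of real entire functions $F$ such that $F(0)=1$ and $|F(z^2)|e^{-\sigma|\operatorname{Im}z|}$ is bounded. With $F_\pm=\max(\pm F,0)$, define
$$I(F):=\int_0^\infty(aF_++bF_-)\,ds,\qquad \Lambda:=\inf_{F\in\mathcal F_4}I(F). \tag{6}$$

**Lemma 2.** As $t\to\infty$, $\ \Delta(t)=\exp\big(-(\pi+o(1))\sqrt{2\Lambda t}\,\big)$.

### E. Optimality

**Theorem 3.** Over the instances satisfying A1–A3,
$$\lim_{\varepsilon\to0}\frac{t_{\rm dec}(\varepsilon)}{\log^2(1/\varepsilon)}=\lim_{\varepsilon\to0}\frac{t_{\rm cen}(\varepsilon)}{\log^2(1/\varepsilon)}=\frac1{2\pi^2\Lambda}.$$

The constant $\tau_*:=1/\Lambda$ is close to the payback time $1/a$.

**Theorem 4.** We have $b\log(1+a/b)\le\Lambda\le a$. Consequently
$$\frac1a\le\tau_*\le\frac1a+\frac1{2b}\le\frac1a+\frac{\bar T}2 .$$

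The lower bound in Theorem 3 needs neither weak lines nor a very large network. It also persists when the other areas have ample reserves and run (3).

**Theorem 5.** Fix $\eta\in(0,1)$. For all small $\varepsilon$ there is a path of $O(\log^2(1/\varepsilon))$ areas, with unit line weights and a load change at one end only, that has the following property. Suppose the unloaded areas either

1. keep their commands at zero, or
2. run (3) with unit gains and sufficiently wide limits.

Then A1–A3 hold, and every admissible command of the loaded area has recovery time at least $(1-\eta)\log^2(1/\varepsilon)/(2\pi^2\Lambda)$.

Theorem 4 and Lemma 2 are proved in Appendix C, and Theorems 3 and 5 in Appendix D.

**Remark 2 (Scope).** The lower bound on $t_{\rm cen}$ comes from case 1, with no reserves in the unloaded areas. It survives widening all limits by $\varepsilon^2$, so it also holds if $0$ must be interior to each $X_k$, as in [1]. We claim no lower bound when neighbors with ample reserves assist by other laws.

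## IV. Case Study

We evaluate the constant for the data in Tables I–III of [1], reading the time constants in seconds. The tightest device is the controllable load of area 4. It sheds 60 MW, has 5 MW left, and has $T_k=5$. Thus $1/a=60$ s. The largest time constant is 6 s, so we may take $1/b=6$ s.

Theorem 4 gives $60\le\tau_*\le63$. The coefficient of $\log^2(1/\varepsilon)$ therefore lies between 3.03 s and 3.20 s. This is an asymptotic worst-case value over networks with that headroom, not a simulation of the four-area system.

## V. Conclusion

For load steps in the linearized model, the controller of [1] has worst-case recovery time $\Theta(\varepsilon^{-2})$. Under the headroom condition A3, a locally scheduled repayment of energy reduces this asymptotically to $\tau_*\log^2(1/\varepsilon)/(2\pi^2)$. In the worst case, communication and knowledge of the network do not improve the leading term.

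## Appendix A: Slow Modes of an Arbitrary Network

Put $w=(w_1,w_2):=(B^{1/2}C^T\theta,M^{1/2}\omega)$ and $\xi:=x-x^*$. Then $\mathcal E^2=\|w\|^2+\|\xi\|^2$. With $G:=B^{1/2}C^TM^{-1/2}$,
$$\dot w=Aw+\mathcal Bq,\qquad A=\begin{bmatrix}0&G\\-G^T&-M^{-1}D\end{bmatrix},\qquad \mathcal B=\begin{bmatrix}0\\M^{-1/2}\end{bmatrix}.$$
The identity $\frac d{dt}\|w\|^2=2\omega^Tq-2\omega^TD\omega$ shows that $e^{tA}$ is a contraction. It also gives, for every input $f$,
$$\Big\|\int_0^te^{(t-s)A}\mathcal Bf(s)\,ds\Big\|\le K\|f\|_{L^2(0,t)}. \tag{A.1}$$

**Lemma A.1.** Let $V$ be the span of the eigenvectors of $A$ with eigenvalues in $[-r,0]$. There is a projection $\Pi$ onto $V$ that commutes with $A$ and satisfies
$$\|\phi(A|_V)\Pi\|\le2\sqrt2\max_{[-r,0]}|\phi|,\qquad \|e^{tA}(I-\Pi)\|\le3e^{\pi/2-rt/6}$$
for all continuous $\phi$ and all $t\ge0$.

*Proof.* Following [14], we use an indefinite form, $[w,w']:=\langle w_1,w_1'\rangle-\langle w_2,w_2'\rangle$, on the complexified space. The matrix $A$ is symmetric for this form. Since $M^{-1}D\ge4r$,
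$$\operatorname{Re}\langle Aw,w\rangle\le-2r\big(\|w\|^2-[w,w]\big). \tag{A.2}$$
If $f=(s-A)w$ and $\operatorname{Re}s\ge-r$, it follows that
$$r\|w\|^2\le\|f\|\|w\|+2r[w,w],\qquad |\operatorname{Im}s|\,\big|[w,w]\big|\le\|f\|\|w\|.$$
For nonreal $s$ in this half-plane we get
$$\|(s-A)^{-1}\|\le1/r+2/|\operatorname{Im}s|. \tag{A.3}$$

Taking $f=0$ shows that the form is positive definite on each eigenspace in $V$. Distinct eigenspaces are orthogonal for the form, so it is positive definite on $V$.

Let $w\in V$ and $w(t)=e^{tA}w$. For $t\le0$ we have $[w(t),w(t)]\le e^{-2rt}[w,w]$. Hence (A.2) gives
$$\frac d{dt}\big(e^{4rt}\|w(t)\|^2\big)\le4re^{2rt}[w,w].$$
Integrating over $(-\infty,0]$ yields $[w,w]\le\|w\|^2\le2[w,w]$ on $V$.

Let $V'$ be the complement of $V$ orthogonal for the form. It is invariant under $A$. Let $\Pi$ project onto $V$ along $V'$. Then $\|\Pi w\|^2\le2[\Pi w,w]$, so $\|\Pi\|\le2$. Expanding in eigenvectors proves the first bound.

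The restriction $A'=A|_{V'}$ has no eigenvalue with $\operatorname{Re}s\ge-r$. On the circle $|s|=r$ we have $|s^2-r^2|=2r|\operatorname{Im}s|$. By (A.3) and the maximum principle, $\|(s^2-r^2)(s-A')^{-1}\|\le6r$ for $|s|\le r$. Together with (A.3), this bounds the resolvent of $A'$ by $6/r$ on the imaginary axis.

Wei's theorem [15, Theorem 1.3] says that a contraction semigroup on a Hilbert space has norm at most $e^{\pi/2-\Psi t}$ if the resolvent of its generator is bounded by $1/\Psi$ on that axis. This proves the second bound. ∎

## Appendix B: Proof of Theorem 1

Normalize $\|p\|=1$. Let $\chi_k(y):=\operatorname{Proj}_{X_k}(-y/\alpha_k)$. Choose $\lambda_j^*$ of least modulus with $\sum_{k\in j}\chi_k(\lambda_j^*)=p_j$. Then $x_k^*=\chi_k(\lambda_j^*)$.

The two values $x_k^*$ in an area have the same sign, so $\|x^*\|\le1$. By minimality, one of them equals $-\lambda_j^*/\alpha_k$, so $\|\lambda^*\|\le\kappa$.

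**Lemma B.1.** Under A1 and A2, for all $t\ge0$,
$$\|w(t)\|+\|\lambda(t)\|\le K,\qquad \|\xi(t)\|^2+\|\dot x(t)\|^2\le\frac K{1+t},\qquad \int_0^\infty s\|q(s)\|^2ds\le K.$$

*Proof.* For $k\in j$ put
$$y_j=\omega_j+\lambda_j,\qquad \tau_k=T_k/\gamma_k,\qquad z_k=-(\tau_k\dot x_k+\alpha_kx_k+y_j).$$
By (3), $z_k$ lies in the normal cone of $X_k$ at $v_k=x_k+T_k\dot x_k$. Therefore $z_k\dot x_k\ge0$ and $z_k(v_k-x_k^*)\ge0$.

These signals are locally Lipschitz in time, and $v_k$ is locally constant wherever $z_k\ne0$. Thus $z_k\ddot x_k=-z_k\dot x_k/T_k$ almost everywhere. Define
$$W=\tfrac12\dot\omega^TM\dot\omega+\tfrac12\omega^TL\omega+\tfrac12\sum_j\gamma_j^\lambda q_j^2+\sum_k\big(\tfrac12\tau_k\dot x_k^2+z_k\dot x_k\big),$$
$$U=\tfrac12\|w\|^2+\sum_j\frac{(\lambda_j-\lambda_j^*)^2}{2\gamma_j^\lambda}+\tfrac12\sum_k\tau_k\xi_k^2.$$
They are reweighted versions of the two parts of the Lyapunov function in [1], the first being the gap function of [16]. Both are at most $K$ at $t=0$.

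Let $Z=\|\dot\omega\|^2+\|\dot x\|^2+\sum_kz_k\dot x_k$. Differentiation gives
$$\dot W=-\dot\omega^TD\dot\omega-\sum_k\big(\alpha_k\dot x_k^2+z_k\dot x_k/T_k\big)\le-Z/K,$$
$$\dot U\le-\omega^TD\omega-\sum_k\big(\alpha_k\xi_k^2+z_k(v_k-x_k^*)\big)+KZ.$$
The second line uses the optimality condition $(\alpha_kx_k^*+\lambda_j^*)\xi_k\ge0$. Hence $U,W\le K$ and
$$\int_0^\infty\Big(Z+\|\omega\|^2+\|\xi\|^2+\sum_kz_k(v_k-x_k^*)\Big)dt\le K. \tag{B.1}$$
Integrating the identity
$$\omega^TL\omega=\dot\omega^TM\dot\omega+\omega^T(\dot q-D\dot\omega)-\tfrac d{dt}(\omega^TM\dot\omega)$$
and using (B.1) now gives $\int_0^\infty W\,dt\le K$.

Next define the nonnegative function
$$\Phi(y)=\sum_j\sum_{k\in j}\ \max_{u\in X_k}\Big\{\tfrac12\alpha_k(x_k^{*2}-u^2)-y_j(u-x_k^*)\Big\}.$$
The expression in braces equals
$$z_k(u-x_k^*)+(\tau_k\dot x_k+\alpha_k\xi_k)(u-x_k^*)-\tfrac12\alpha_k(u-x_k^*)^2.$$
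It is therefore at most $z_k(v_k-x_k^*)+K(\dot x_k^2+\xi_k^2)$. By (B.1), $\int_0^\infty\Phi\,dt\le K$.

The normal cone condition also says that $v_k=\chi_k\big(y_j+(\tau_k-\alpha_kT_k)\dot x_k\big)$. So $|x_k-\chi_k(y_j)|\le K|\dot x_k|$, and
$$\partial_j\Phi=\sum_{k\in j}\big(x_k^*-\chi_k(y_j)\big)=-q_j+O\Big(\sum_{k\in j}|\dot x_k|\Big). \tag{B.2}$$
Since $\dot y_j=\dot\omega_j+\gamma_j^\lambda q_j$, we obtain $\dot\Phi\le-\|q\|^2/K+KZ$.

For a suitable constant $K_1\ge1$, the function $S=\Phi+K_1W$ thus satisfies $\dot S\le-\|q\|^2/K$ and $\int_0^\infty S\,dt\le K$. Integrating $\frac d{dt}(tS)$ gives
$$tS(t)+\frac1K\int_0^ts\|q\|^2ds\le K.$$
In particular $W\le K/(1+t)$. Finally, the terms $x_k^*-\chi_k(y_j)$ in an area have the same sign. So (B.2) gives $\|\xi\|^2\le K(\|q\|^2+\|\dot x\|^2)\le KW$. ∎

*Proof of Theorem 1, part 1.* It remains to bound $w(2t)$ for $t\ge1$. Let $\mathcal Gf$ denote the integral in (A.1).

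Let $\bar q$ be the mean of $q$ on $[0,t]$. Since $\lambda$ is bounded, $\|\bar q\|\le K/t$. Put $h(s)=(t-s)\bar q-\int_s^tq$. Then $q=\bar q+\dot h$ and $h(0)=h(t)=0$. Hardy's inequality and Lemma B.1 give
$$\|h\|_{L^2(0,t)}^2\le Kt+8\int_0^ts^2\|q\|^2ds\le Kt.$$
Integration by parts gives $w(t)=\mathcal G\bar q+A\mathcal Gh$. By (A.1), $\|\mathcal G\bar q\|\le K/\sqrt t$ and $\|\mathcal Gh\|\le K\sqrt t$.

Lemma A.1 gives $\|Ae^{tA}\Pi\|\le K/t$, and hence $\|e^{tA}\Pi w(t)\|\le K/\sqrt t$. The term $e^{tA}(I-\Pi)w(t)$ is exponentially small. The input on $[t,2t]$ contributes at most $K\|q\|_{L^2(t,2t)}\le K/\sqrt t$. Adding these three terms proves the claim. ∎

*Proof of Theorem 1, part 2.* Let $\delta>0$ be small. A path of $n$ nodes has Laplacian eigenvalue $\mu=2-2\cos(\pi/n)$. Choose $n$ so that $\delta/(4t)\le\mu\le\delta/t$, and let $p$ be a corresponding unit eigenvector.

Take limits so wide that A3 holds and no projection is active at $x^*$ or during $[0,t]$. Then $\lambda^*$ is a multiple of $p$ with norm at least $1/K$. By part 1 and Lemma B.1, the vector with entries
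$$\lambda_j-\lambda_j^*=-\omega_j-\alpha_k\xi_k-\tau_k\dot x_k$$
has norm at most $K/\sqrt t$ at time $t$.

The quantity $Y=p^T(D\theta+M\omega-\lambda/\gamma^\lambda)$ satisfies $Y(0)=0$ and $\dot Y=-\mu p^T\theta$. Since $\sqrt\mu\,|p^T\theta|\le\mathcal E$, part 1 gives $|Y(t)|\le K\sqrt{\mu t}\le K\sqrt\delta$.

For small fixed $\delta$ and large $t$, it follows that $|p^T\theta(t)|\ge1/K$. Hence $\mathcal E(t)\ge\sqrt\mu/K$, as required. ∎

## Appendix C: Proofs of Theorem 4 and Lemma 2

Rescaling $s$ in (6) gives
$$\inf_{\mathcal F_\sigma}I=16\Lambda/\sigma^2. \tag{C.1}$$
We use the Phragmén–Lindelöf bound: an entire function $H$ of exponential type at most $\sigma$ satisfies $|H(z)|\le e^{\sigma|\operatorname{Im}z|}\sup_{\mathbb R}|H|$.

*Proof of Theorem 4.* The nonnegative function $F(s)=J_1(2\sqrt s)^2/s$ belongs to $\mathcal F_4$. Its integral is $1$, because $\int_0^\infty J_1(x)^2\,dx/x=1/2$. So $\Lambda\le a$.

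For the lower bound, fix $0<\sigma<2$.

*Step 1: a minimizer.* Take a minimizing sequence $F_i$ in $\mathcal F_\sigma$. The functions $\int_0^{z^2}F_i$ have type at most $\sigma$ and are uniformly bounded on $\mathbb R$. Phragmén–Lindelöf, Montel's theorem and Fatou's lemma give a minimizer $F$.

Suppose $F(s_0)=0$ with $s_0\notin[0,\infty)$. Let $P(s)=s-s_0$ if $s_0$ is real, and $P(s)=(s-s_0)(s-\bar s_0)$ otherwise. For small $\delta>0$, the factor $1-\delta s/P(s)$ lies in $(0,1)$ for all $s>0$. Multiplying $F$ by it preserves $\mathcal F_\sigma$ and decreases $I$, a contradiction.

So all zeros $s_i$ of $F$ are positive. Since $F$ has order at most $1/2$, Hadamard's theorem gives $F=\prod_i(1-s/s_i)$. In particular $F\ge1$ on $(-\infty,0]$.

*Step 2: an integration formula.* This step is in the spirit of the Bessel quadrature of [17]. Put $\vartheta=a/(a+b)$ and $\rho=1+\vartheta\in(1,2)$.

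By theorems of Lommel and Hurwitz [18, §§15.25, 15.27], $z^{-\rho}J_\rho(z)$ has only real zeros, while $z^\rho J_{-\rho}(z)$ has exactly two nonreal zeros, $\pm iy_0$ with $y_0>0$. All these zeros are simple. The Wronskian formula gives
$$\Gamma(z):=\frac{J_\rho'(z)}{J_\rho(z)}-\frac{J_{-\rho}'(z)}{J_{-\rho}(z)}=\frac{2\sin\pi\rho}{\pi zJ_\rho(z)J_{-\rho}(z)}.$$
It also shows that $J_\rho/J_{-\rho}$, which vanishes at $0$, decreases between its poles on the positive axis. Hence the positive zeros $c_i$ of $J_{-\rho}$ and $d_i$ of $J_\rho$ satisfy $c_1<d_1<c_2<d_2<\cdots$.

The function $\Gamma$ is odd and meromorphic. Its residues are $2\rho$ at $0$, $+1$ at $\pm d_i$, and $-1$ at $\pm c_i$ and $\pm iy_0$. For $\operatorname{Re}z\ge0$, the standard asymptotics give
$$\pi zJ_\rho(z)J_{-\rho}(z)=\sin2z+\cos\pi\rho+O\big(e^{2|\operatorname{Im}z|}/|z|\big).$$
Therefore $\Gamma(z)=O(e^{-2|\operatorname{Im}z|})$ on the squares with vertices $(\pm1\pm i)(n+\frac14)\pi$, uniformly for large $n$.

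Let $H(z)=\int_{z^2}^\infty F$. This function is even, is $O(e^{\sigma|\operatorname{Im}z|})$, and tends to zero along the real axis. By Vitali's theorem it tends to zero along every horizontal line.

Since $\sigma<2$, the integrals of $H\Gamma$ around the squares tend to zero by dominated convergence. The residue theorem gives $\rho H(0)-H(iy_0)+\sum_i\big(H(d_i)-H(c_i)\big)=0$. Equivalently,
$$\int_{-y_0^2}^0F=\vartheta\int_0^\infty F-\sum_i\int_{c_i^2}^{d_i^2}F .$$

*Step 3: conclusion.* The left side is at least $y_0^2$, by Step 1. The right side is at most $I(F)/(a+b)$. Use (C.1) and let $\sigma\uparrow2$. This gives $\Lambda\ge(a+b)X$, where $X=y_0^2/4$.

By the power series of $J_{-\rho}$, the equation defining $y_0$ reads
$$\vartheta=\sum_{i\ge1}\frac{X^i}{i!\,\prod_{l=1}^{i-1}(l-\vartheta)}\le(1-\vartheta)\big(e^{X/(1-\vartheta)}-1\big).$$
Thus $\Lambda\ge b\log(1+a/b)$. The bound on $\tau_*$ follows from $\log(1+x)\ge2x/(2+x)$. ∎

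*Proof of Lemma 2.* The minimum in (5) exists by weak-* compactness.

*Upper bound.* Suppose $\Delta(t)\ge e^{-c\sqrt t}$ along a sequence $t\to\infty$, where $c>0$. We show that $c\ge\pi\sqrt{2\Lambda}$.

By Hahn–Banach, there is a real measure $\varpi$ on $[0,r]$, of total variation at most one, such that $\int m_t\,d\varpi\ge\Delta(t)$ for every $\psi$. Put $f(s)=\int e^{-\nu(t-s)}d\varpi(\nu)$. Then $|f|\le1$ on $\operatorname{Re}s\le t$, and minimizing over $\psi$ gives
$$f(0)-\int_0^t(af_++bf_-)\,ds\ge\Delta(t).$$
So $F_t:=f/f(0)$ satisfies
$$F_t(0)=1,\qquad \int_0^t\big(a(F_t)_++b(F_t)_-\big)\,ds\le1,\qquad |F_t|\le e^{c\sqrt t}\ \text{ on }\operatorname{Re}s\le t .$$

Consider the map
$$s_t(z)=t\big(1-\operatorname{sech}(z\sqrt{2/t})\big).$$
It sends the strip $|\operatorname{Im}z|<\pi\sqrt{t/8}$ into the half-plane $\operatorname{Re}s<t$, and the real axis onto $[0,t)$. It converges to $z^2$ locally uniformly. Define
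$$H_t(z)=\frac1{2-s_t(z)/t}\int_0^{s_t(z)}F_t(s)\,ds .$$
Then $|H_t|\le1/\min(a,b)$ on $\mathbb R$. Also $|H_t|\le te^{c\sqrt t}$ on the strip, because $|s|\le|2t-s|$ in the half-plane.

By the three-lines theorem and Montel's theorem, a subsequence converges locally uniformly to an even entire function $H$ with
$$|H(z)|\le\frac{e^{\sigma|\operatorname{Im}z|}}{\min(a,b)},\qquad \sigma=\frac{\sqrt8\,c}{\pi}.$$
Differentiating shows that $F_t(s_t(z))\to H'(z)/z=:F(z^2)$ locally uniformly away from $0$. The maximum principle extends this convergence to $0$.

Hence $F\in\mathcal F_\sigma$, and Fatou's lemma gives $I(F)\le1$. By (C.1), $\sigma\ge4\sqrt\Lambda$. This says $c\ge\pi\sqrt{2\Lambda}$.

*Lower bound.* Let $\sigma>4\sqrt\Lambda$, and fix $F\in\mathcal F_\sigma$ with $I(F)<1$. In this part $K$ may depend on $F$. Put $t'=t+t^{2/3}$ and $\ell=\pi\sigma\sqrt{t'/8}$.

For $\operatorname{Re}\zeta>0$, the equation $\operatorname{sech}u=\zeta$ has a solution with $|\operatorname{Im}u|<\pi/2$, unique up to sign. Its square is analytic in $\zeta$. Define
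$$g(\zeta)=\frac4{(1+\zeta)^2}\,F(t'u^2/2).$$
Then $|g(\zeta)|\le Ke^\ell|1+\zeta|^{-2}$. Laplace inversion gives $g(\zeta)=\int_0^\infty e^{-\mu\zeta}\varphi(\mu)\,d\mu$ with $|\varphi|\le Ke^\ell$.

Let $f(s)=g(1-s/t')$, so that $f(0)=1$. For $0\le s<t'$ take $u\ge0$. Then $ds=t'\zeta\tanh u\,du$, and so
$$\frac{4\,ds}{(1+\zeta)^2}\le t'u\,du=d(t'u^2/2).$$
It follows that $\int_0^t\psi f\le I(F)$ for every $\psi$ with values in $[-b,a]$. For a minimizer $\psi$ of (5), we obtain
$$1-I(F)\le f(0)-\int_0^t\psi f=\int_0^\infty t'\varphi(t'\nu)e^{-\nu t^{2/3}}m_t(\nu)\,d\nu\le Kte^\ell\big(\Delta(t)+te^{-rt^{2/3}}\big).$$
Here we used $|m_t(\nu)|\le Kt$ for $\nu>r$. Since $\ell=O(\sqrt t)$, the last contribution tends to zero. Thus $\Delta(t)\ge e^{-\ell}/(Kt)$ for large $t$. Letting $\sigma\downarrow4\sqrt\Lambda$ completes the proof. ∎

## Appendix D: Proofs of Theorems 5 and 3

*Proof of Theorem 5.* Put $t=(1-\eta)\log^2(1/\varepsilon)/(2\pi^2\Lambda)$. Take the path $0,1,\dots,n$ with $n=\lceil K_0t\rceil$, where $K_0$ is a large constant. Set $T_k=\bar T$, set all other parameters to $1$, and let $p=(1,0,\dots,0)$.

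Give both devices of area $0$ the interval $\big[\frac12(1-b\bar T),\frac12(1+a\bar T)\big]$. Then $x_k^*=\frac12$ in that area, $x_k^*=0$ elsewhere, and A1–A3 hold. Suppose, for a contradiction, that $\mathcal E\le\varepsilon$ on $[t,t+1]$.

*Step 1: the loaded area.* Any admissible commands give
$$\dot q_0=-q_0/\bar T+\psi,\qquad q_0(0)=-1,$$
for some $\psi$ with values in $[-b,a]$. In particular $|q_0|\le K$. Integration by parts gives
$$m_t(\nu)=-q_0(t)-(1/\bar T-\nu)Q(\nu),\qquad Q(\nu):=\int_0^te^{-\nu(t-s)}q_0(s)\,ds. \tag{D.1}$$

*Step 2: the other areas.* In case 1, $q_j=0$ for $j\ge1$. In case 2, choose the limits so wide that no projection acts on $[0,t+1]$, whatever $\psi$ is. Then, for $j\ge1$,
$$\bar T\dot q_j=-q_j-2(\omega_j+\lambda_j),\qquad \dot\lambda_j=q_j. \tag{D.2}$$
Integrating (D.2) over $[t,t+1]$ shows that $|\lambda_j(t)|\le K\varepsilon$.

In both cases, $q_0$ drives a linear system with bounded coefficients and nearest-neighbor coupling. In the series for its matrix exponential, powers below $n$ do not connect node $0$ to node $n$. For $s\le t$ and $K_0$ large, this gives
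$$|\theta_n(s)|\le Kt\sum_{i\ge n}\frac{(Kt)^i}{i!}\le Ke^{-t}.$$
Consequently $|\theta_j(t)|\le n\varepsilon+Ke^{-t}$ for every $j$.

*Step 3: isolating one decay rate.* Fix $\nu\in[0,r]$. For $j=0$, and for all $j$ in case 1, put
$$Y_j=\omega_j+(1-\nu)\theta_j,\qquad \mu_j=\nu(1-\nu).$$
For $j\ge1$ in case 2, put $d=1-\nu/2+\bar T\nu^2/2$ and
$$Y_j=\omega_j+(1-\nu)\theta_j-\frac{\lambda_j+\nu\theta_j+\bar T\nu q_j/2}{d},\qquad \mu_j=\nu(1-\nu)-\frac{\nu^2}d .$$
Since $\nu\le1/4$, all $\mu_j$ lie in $[0,1]$. Equations (1) and (D.2) give
$$\dot Y_j+\nu Y_j=\mu_j\theta_j-(L\theta)_j+q_0\mathbf 1_{j=0}.$$

Define $\phi_0=1$, and determine $\phi_1,\dots,\phi_n$ from $(L\phi)_j=\mu_j\phi_j$ for $j<n$. For $j\ge1$ this is a Chebyshev recurrence, so $|\phi_j|\le Kn$. The sum $Y=\sum_j\phi_jY_j$ satisfies $Y(0)=0$ and
$$\dot Y+\nu Y=q_0+\big(\mu_n\phi_n-(L\phi)_n\big)\theta_n .$$
Integrating and using Step 2 gives $|Q(\nu)|\le Kt^3(\varepsilon+e^{-t})$. By (D.1),
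$$\Delta(t)\le Kt^3(\varepsilon+e^{-t})=\varepsilon^{1-o(1)}.$$
But Lemma 2 gives $\Delta(t)=\varepsilon^{\sqrt{1-\eta}+o(1)}$. This is a contradiction for small $\varepsilon$. ∎

*Proof of Theorem 3.* For the lower bound, apply case 1 of Theorem 5 with $X_k=\{0\}$ in the unloaded areas.

If all limits are widened by $\varepsilon^2$, each admissible command is within $\varepsilon^2$ of one admissible before. By (A.1), this changes $\mathcal E$ on $[0,t+1]$ by at most $Kt\varepsilon^2$. The same contradiction then applies, which justifies Remark 2.

For the upper bound, let $\psi$ solve (5) on a horizon $t_1$, and extend it by zero. Consider any instance, scaled so that $\|p\|=1$. Under (4),
$$\xi_k(t)=-x_k^*\Big(e^{-t/T_k}-\int_0^t\psi(s)e^{-(t-s)/T_k}\,ds\Big).$$
Define
$$q^\circ_j(t)=\sum_{k\in j}x_k^*e^{-t/T_k},\qquad w^\circ(t)=\int_0^te^{(t-s)A}\mathcal Bq^\circ(s)\,ds .$$
By linearity, for $t\ge t_1$,
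$$w(t)=-w^\circ(t)+\int_0^{t_1}\psi(s)\,w^\circ(t-s)\,ds. \tag{D.3}$$

Since $1/T_k\ge4r$, we have $\|q^\circ(s)\|\le Ke^{-4rs}$. By Lemma A.1, the vector
$$w_\infty:=\int_0^\infty e^{-sA}\Pi\mathcal Bq^\circ(s)\,ds\in V$$
has norm at most $K$. The same lemma gives $\|w^\circ(t)-e^{tA}w_\infty\|\le Ke^{-rt/6}$.

Substituting $e^{tA}w_\infty$ for $w^\circ$ in (D.3) produces $-e^{(t-t_1)A}\,m_{t_1}(-A|_V)\,w_\infty$. Its norm is at most $K\Delta(t_1)$. Hence, on every instance,
$$\mathcal E(t)\le K\big(\Delta(t_1)+e^{-r(t-t_1)/6}\big),\qquad t\ge t_1 .$$

Take $t_1=(1+\eta)\log^2(1/\varepsilon)/(2\pi^2\Lambda)$. By Lemma 2, for small $\varepsilon$ the right side is at most $\varepsilon$ whenever $t\ge t_1+t_1^{2/3}$. Thus $t_{\rm dec}(\varepsilon)\le t_1+t_1^{2/3}$. Since $\eta>0$ is arbitrary and $t_{\rm cen}\le t_{\rm dec}$, both limits equal $1/(2\pi^2\Lambda)$. ∎
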